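# A kurtosis operator for clustering functional data with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper starts from a result of Peña, Prieto and Rendón [14]: for a mixture of two Gaussian processes with a common covariance, Fisher's discriminant is an eigenfunction of a kurtosis operator. We ask whether this property survives when the curves contain jumps or random pulses.

For their operator it need not. We give two-group examples in which both extreme population directions become uncorrelated with the groups as a Fourier or linear B-spline basis grows. We then add a damping step. For any process with injective covariance and a moment of order greater than four, the damped sample operator has a limit that does not depend on the basis. For location mixtures with infinitely divisible noise, we find a necessary and sufficient condition for this limit to be the same as under Gaussian noise. If the condition holds and the means are affinely independent, Fisher's subspace is estimated consistently without labels, for any weights and any separation. In the presence of jumps the condition can hold only in infinite dimension.

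## 1 Introduction

Directions of extreme kurtosis are a standard tool for revealing groups that principal components do not show. Peña and Prieto (2001) [13] obtain them by optimizing the kurtosis of a projection. Peña et al. (2010) [15] use the eigenvectors of the kurtosis matrix of Móri et al. (1993) [12], and relate them to Fisher's discriminant subspace for mixtures of elliptical distributions with proportional scatter. Tyler et al. (2009) [19] treat general pairs of scatter matrices, and Becquart et al. (2024) [2] examine the case of more than two groups. Skewness has been used for the same purpose by Loperfido (2013) [10] and Radojičić et al. (2025) [17].

Peña, Prieto and Rendón (2014) [14] carried the kurtosis matrix over to functional data, and obtained its discriminating property for two Gaussian processes. They also noted that its performance may depend on the basis. Vidal et al. (2025) [21] and Vidal (2026) [20] developed the theory of the discriminant eigenfunction, again for Gaussian mixtures. Li et al. [9], Virta et al. (2020) [22] and Mondon et al. (2025) [11] study related operators on a finite-dimensional subspace. By a different approach, Delaigle et al. (2019) [4] show that projections can sometimes cluster functional data asymptotically perfectly.

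Many curves are neither Gaussian nor elliptical within a group, because they contain steps, spikes or pulses at random times. These features have a kurtosis of their own, which competes with that of the groups. Our question is whether a kurtosis operator can still find Fisher's subspace, with no labels and no knowledge of the shape, intensity or size of the jumps. We have not found this question in the literature. The answer has three parts.

1. **Damping gives a basis-free limit.** We modify the operator by solving one linear system. For every process with injective covariance and a moment of order greater than four, the sample operator converges to the same limit in every basis (Theorem 1).

2. **Rough jumps leave no trace in the limit.** For location mixtures with infinitely divisible noise, we characterize when the limit equals that of the corresponding Gaussian mixture (Theorem 2). It then yields Fisher's subspace, provided that the means are affinely independent. For stationary pulses on a Gaussian background, let $r_j$ be the share of the noise variance at frequency $j$ due to the pulses. If consecutive shares are comparable, the method works exactly when $\sum r_j^2=\infty$ (Corollary 3).

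3. **The original operator can fail completely.** For two groups and noise driven by independent increments, we study its population eigenfunctions as the basis grows. Under a regularity condition on the basis, they are governed by the local kurtosis of the noise multiplied by the local density of the basis (Theorem 3).

Several ingredients are known. The fourth cumulant is treated as an operator on matrices by Cardoso and Souloumiac (1993) [3]. Our limit corresponds to the regular part of a quadratic form in the sense of Simon (1978) [18]. Removing the diagonal of a quadratic form is the basis of the multiple integrals of Itô (1956) [7]. Cross moments of conditionally independent blocks identify mixtures in Hall and Zhou (2003) [6] and Anandkumar et al. (2012) [1]. There the blocks are given, while here they are unknown and need not be independent.

Section 2 describes the damped operator, and Section 3 proves the three theorems. Section 4 applies them to specific models, and Section 5 concludes.

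## 2 Description of the damped kurtosis operator

### 2.1 The multivariate case

Let $Z$ be a centered random vector in $\mathbb R^m$ with covariance $V\le I$. For a symmetric matrix $M$ put
$$\theta(M)=\langle Z,MZ\rangle-E\langle Z,MZ\rangle,\qquad CM=E[\theta(M)\,Z\otimes Z]-2VMV,\qquad \Phi M=E[\theta(M)Z].$$
The maps $C$ and $\Phi$ are the fourth and third cumulant tensors of $Z$. In the Hilbert–Schmidt inner product,
$$\langle M,CM\rangle=E\theta(M)^2-2\|V^{1/2}MV^{1/2}\|^2\ge-2\|M\|^2 .\tag{1}$$
If $V=I$, then $CI=E[ZZ^TZZ^T]-(m+2)I$. Up to the shift, this is the matrix diagonalized in [14].

By (1), $C+3\ge 1$. Given a symmetric weight $W$, we define
$$M=3(C+3)^{-1}W,\qquad K(W)=CM=3(W-M),\qquad b(W)=\Phi M.\tag{2}$$
We call $K(W)$ the *damped kurtosis matrix* and $b(W)$ the damped skewness. When $V=I$, the matrix $M$ minimizes $\|M-3W\|^2+E\theta(M)^2$. These definitions also apply in a Hilbert space, if $E\|Z\|^4<\infty$ and $W$ is Hilbert–Schmidt.

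To see the effect of damping, let $Z$ contain the standardized increments of a Lévy process over $m$ equal cells. Each has excess kurtosis $\gamma m$ for a constant $\gamma$, so
$$CW=\gamma m\operatorname{diag}(W),\qquad K(W)=\frac{3\gamma m}{3+\gamma m}\operatorname{diag}(W).$$
If $W$ discretizes a bounded kernel, its entries are $O(1/m)$. The jumps then contribute terms of order one to $CW$, but $\|K(W)\|=O(m^{-1/2})$. Since (2) commutes with rotations, we do not need to know in which coordinates the noise is independent.

### 2.2 The operator for functional data

Let $X$ take values in a separable Hilbert space $H$, such as $L^2[0,1]$, with $E\|X\|^4<\infty$ and injective covariance operator $S$. The variables $\xi_u=\langle u,X-EX\rangle$ and their mean square limits are called *scores*. We identify the space of scores with $H$ through the unitary map $\xi_u\mapsto S^{1/2}u$.

Let $\mathbb S$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on $H$. For a self-adjoint operator $R$ of finite rank write
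$$\widetilde R=S^{1/2}RS^{1/2},\qquad \theta_R=\langle X-EX,R(X-EX)\rangle-\operatorname{tr}(RS).$$
Apart from centering, $\theta_R$ has the form of the weight in the kurtosis operator of [14]. Let $\mathcal E$ be the closure of the pairs $(\widetilde R,\theta_R)$ in $\mathbb S\oplus L^2(\Omega)$.

For $W\in\mathbb S$, let $(M_W,\vartheta_W)$ be the orthogonal projection of $(3W,0)$ on $\mathcal E$. It is the minimizer on $\mathcal E$ of
$$J(M,\theta)=\|M-3W\|^2+E\theta^2 .\tag{3}$$
The *damped kurtosis operator* is $K(W)=3(W-M_W)$, and $b(W)$ is the projection of $\vartheta_W$ on the scores. Both are bounded linear functions of $W$. The map $K$ is self-adjoint on $\mathbb S$, because $W\mapsto M_W/3$ is the compression of an orthogonal projection.

To combine all weights, take an orthonormal basis $(E_j)$ of $\mathbb S$, set $W_j=S^{1/2}E_jS^{1/2}$, and define
$$T=\sum_j\big[K(W_j)^2+b(W_j)\otimes b(W_j)\big].\tag{4}$$
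This positive operator does not depend on the choice of $(E_j)$. It has finite trace, since $\sum_j\|W_j\|^2\le(\operatorname{tr}S)^2$.

### 2.3 Implementation

Given $n$ independent copies of $X$, the procedure has four steps.

1. **Representation.** Represent the curves in an $m$-dimensional subspace of $H$. Let $x_i$ be their coordinates in an orthonormal basis of that subspace.

2. **Standardization.** Compute the mean $\bar x$, the covariance $\hat S$ (with divisor $n$), and $z_i=(\hat S+\beta_nI)^{-1/2}(x_i-\bar x)$ for a small $\beta_n>0$.

3. **Damping.** Compute $\hat C$ and $\hat\Phi$ from the empirical law of the $z_i$, and then $\hat K$ and $\hat b$ from (2). This requires inverting one matrix of order $m(m+1)/2$.

4. **Projection.** Form $\hat T$ as in (4), with weights $\hat W_j=\hat S^{1/2}E_j\hat S^{1/2}$. From its leading eigenvectors $\hat w_l$ obtain the discriminant functions $\hat\psi_l=(\hat S+\beta_nI)^{-1/2}\hat w_l$.

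## 3 Theoretical properties

### Convergence for an arbitrary basis

Let $X^{(n)}$ be the representation of $X$ used at sample size $n$, obtained by a rule that does not depend on the sample. We require the following.

**C1.** For some $p>4$, $\sup_nE\|X^{(n)}\|^p<\infty$ and $E\|X^{(n)}-X\|^4\to0$. Each variable $\langle v,X^{(n)}-EX^{(n)}\rangle$ is an $L^4$ limit of variables $\xi_u$. Also, $\beta_n\to0$ and $n^\delta\beta_n^3\to\infty$, where $\delta=\min(1-4/p,\,1/2)$.

The choice $\beta_n=1/\log n$ serves for every $p$. If $E\|X\|^p<\infty$, the remaining requirements hold for any orthogonal projections converging strongly to $I$, whatever the relation between $m$ and $n$. They also hold for linear interpolation on grids whose mesh tends to zero, if $t\mapsto X(t)$ is continuous in $L^p(\Omega)$.

Put $S_n=\operatorname{Cov}(X^{(n)})+\beta_nI$ and $Z_n=S_n^{-1/2}(X^{(n)}-EX^{(n)})$. We write $\theta_n,C_n,\Phi_n,K_n,b_n$ for the objects of Section 2.1 associated with $Z_n$. Define $B_n:H\to H$ by letting $B_nw$ be the score $\langle w,Z_n\rangle$.

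**Lemma 1** *Under C1, $B_n\to I$ strongly. The maps $K_n$ and $b_n$ are uniformly bounded, and $K_n(W)\to K(W)$ and $b_n(W)\to b(W)$ in norm for every $W\in\mathbb S$.*

**Proof** We have $B_n^*B_n=\operatorname{Cov}(Z_n)\le I$ and $S_n^{1/2}\to S^{1/2}$ in norm. Moreover,
$$B_nS_n^{1/2}u=\langle u,X^{(n)}-EX^{(n)}\rangle\to\xi_u=S^{1/2}u .$$
As $S^{1/2}$ has dense range, $B_n\to I$ strongly. So does $B_n^*$, because $\|B_n^*w-w\|^2\le2\|w\|^2-2\langle w,B_nw\rangle$. Hence the contractions $\Gamma_nM=B_nMB_n^*$ and their adjoints converge strongly to the identity on $\mathbb S$.

By C1, the pair $(\Gamma_nM,\theta_n(M))$ belongs to $\mathcal E$ when $M$ has rank one, and therefore for all $M\in\mathbb S$. By (1), the operator $M_n=3(C_n+3)^{-1}W$ minimizes
$$J_n(M)=J(M,\theta_n(M))+2\big(\|M\|^2-\|\Gamma_nM\|^2\big).$$
The last term is nonnegative. For $R$ of finite rank, $J_n(S_n^{1/2}RS_n^{1/2})\to J(\widetilde R,\theta_R)$. It follows that
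$$\limsup_n J(M_n,\theta_n(M_n))\le\min_{\mathcal E}J.\tag{5}$$

Thus the pairs $(M_n,\theta_n(M_n))$ are bounded. Their weak limit points lie in $\mathcal E$, since $\Gamma_nM_n-M_n\to0$ weakly. By (5) and lower semicontinuity, the only limit point is $(M_W,\vartheta_W)$, and the distances to $(3W,0)$ converge. The convergence is therefore strong.

This gives $K_n(W)=3(W-M_n)\to K(W)$. The vector $b_n(W)$ is obtained by projecting $\theta_n(M_n)$ on the scores and applying $B_n^*$, so it converges to $b(W)$. Finally, $\|K_n\|\le6$ by (1), and $J_n(M_n)\le J_n(0)$ gives $\|b_n\|\le3$. □

**Lemma 2** *Under C1, $\|\hat K-K_n\|$, $\|\hat b-b_n\|$ and $\|(\hat S+\beta_nI)^{-1/2}-S_n^{-1/2}\|$ tend to zero in probability, in operator norm. Also, $\hat S^{1/2}\to S^{1/2}$ in probability, in Hilbert–Schmidt norm.*

**Proof** Independent centered vectors $\zeta_i$ in a Hilbert space satisfy $E\|\sum\zeta_i\|^q\le c_q\sum E\|\zeta_i\|^q$ for $1\le q\le2$; see [8, Chapter 9]. Take $q=\min(p/4,2)$. Then the empirical moment tensors of $X^{(n)}$ of orders one to four have errors $O_P(n^{-\delta})$. The same holds for the cumulant tensors, which are polynomials in them.

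For operators $A,A'\ge\beta I$ we have $\|A^{-1/2}-A'^{-1/2}\|\le\frac12\beta^{-3/2}\|A-A'\|$. This proves the third claim, and shows that
$$\|\hat C-C_n\|+\|\hat\Phi-\Phi_n\|=O_P(\beta_n^{-3}n^{-\delta}).$$
Both $\hat C+3$ and $C_n+3$ are at least $1$, by (1). The first two claims now follow from
$$\hat K-K_n=9(C_n+3)^{-1}(\hat C-C_n)(\hat C+3)^{-1},\qquad \hat b-b_n=\big[3(\hat\Phi-\Phi_n)+b_n(C_n-\hat C)\big](\hat C+3)^{-1}.$$
Lastly, $\hat S^{1/2}\to S^{1/2}$ in operator norm, and the same moment inequality gives $\operatorname{tr}\hat S\to\operatorname{tr}S$. Together these imply Hilbert–Schmidt convergence. □

**Theorem 1** *Let $X$ have injective covariance and assume C1. Then, in probability, $\hat K(W)\to K(W)$ and $\hat b(W)\to b(W)$ for each $W\in\mathbb S$, and $\hat T\to T$ in trace norm. The limits do not depend on the representation.*

**Proof** The first two limits follow from the lemmas. By Lemma 2, $\sum_j\|\hat W_j-W_j\|^2\to0$. Since $\sum_j\|W_j\|^2<\infty$, the lemmas and dominated convergence give
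$$\sum_j\big(\|\hat K(\hat W_j)-K(W_j)\|^2+\|\hat b(\hat W_j)-b(W_j)\|^2\big)\to0$$
in probability. The Cauchy–Schwarz inequality applied to (4) completes the proof. □

### Discriminating properties under infinitely divisible noise

We now consider the mixture
$$X=\mu_\ell+Y.\tag{6}$$
The label $\ell$ takes each of the values $1,\dots,k$ with positive probability, and $k\ge2$. The noise $Y$ is independent of $\ell$, centered and infinitely divisible, with $E\|Y\|^4<\infty$ and injective covariance $\Sigma$.

Let $\Lambda$ be the Lévy measure of $Y$, which gives the intensity of jumps of each shape $y\in H$. It satisfies $\int\|y\|^4d\Lambda<\infty$, and the third and fourth cumulant tensors of $Y$ are $\int y^{\otimes3}d\Lambda$ and $\int y^{\otimes4}d\Lambda$; see [16]. The model of [14] is the case $k=2$, $\Lambda=0$.

For a score $\xi$ write $\bar\xi=E[\xi\mid\ell]$. *Fisher's subspace* $\mathcal F$ is the orthogonal complement of $\{\xi:\bar\xi=0\}$. Projecting a score on $\mathcal F$ preserves its group means and minimizes its variance within groups. When the functions $\Sigma^{-1}(\mu_i-\mu_j)$ exist, their scores span $\mathcal F$.

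Let $X^\circ$ be the mixture in which $Y$ is replaced by Gaussian noise with the same covariance. Its cumulants define operators of finite rank,
$$\langle\xi\otimes\xi,C^\circ(\eta\otimes\eta)\rangle=\operatorname{cum}(\bar\xi,\bar\xi,\bar\eta,\bar\eta),\qquad\langle\xi,\Phi^\circ(\eta\otimes\eta)\rangle=E[\bar\xi\bar\eta^2].$$
The range of $\Phi^\circ$ lies in $\mathcal F$. That of $C^\circ$ lies in the space $\mathbb S_{\mathcal F}$ of elements of $\mathbb S$ with range in $\mathcal F$. As in (1), $C^\circ\ge-2$. Define $M_W^\circ$, $K^\circ$, $b^\circ$ and $T^\circ$ from these operators by (2) and (4).

Put $d_R(y)=\langle y,Ry\rangle$. Cumulants add over independent terms, so
$$J(\widetilde R,\theta_R)=J^\circ(\widetilde R)+\int d_R^2\,d\Lambda,\qquad E[\theta_R\xi_u]=\langle\xi_u,\Phi^\circ\widetilde R\rangle+\int d_R(y)\langle u,y\rangle\,d\Lambda .\tag{7}$$
Here $J^\circ(M)=\|M-3W\|^2+2\|M\|^2+\langle M,C^\circ M\rangle$, and its minimizer is $M_W^\circ$.

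For $\varphi\in L^2(\Lambda)$, consider the reweighted covariance of the jumps,
$$\Psi_\varphi=\int\varphi(y)\,y\otimes y\,d\Lambda(y).$$

**C2.** If $\Psi_\varphi=S^{1/2}AS^{1/2}$ with $\varphi\in L^2(\Lambda)$ and $A\in\mathbb S$, then $A=0$.

In words, no nonzero reweighted covariance of the jumps is Hilbert–Schmidt after standardization. The condition is trivial for Gaussian noise. In finite dimension it fails whenever $\Lambda\ne0$, as $\varphi(y)=\|y\|^2$ shows.

**Lemma 3** *Under C2, for every $M\in\mathbb S$ there are self-adjoint operators $R_i$ of finite rank such that $\widetilde R_i\to M$ in $\mathbb S$ and $d_{R_i}\to0$ in $L^2(\Lambda)$.*

**Proof** Let $\mathcal R$ be the closure of the functions $d_R$ in $L^2(\Lambda)$. Suppose that $(A,-\varphi)\in\mathbb S\oplus\mathcal R$ is orthogonal to all pairs $(\widetilde R,d_R)$. Taking $R=u\otimes u$ gives $S^{1/2}AS^{1/2}=\Psi_\varphi$, so $A=0$. Then $\varphi$ is orthogonal to $\mathcal R$, and $\varphi=0$. The pairs are therefore dense in $\mathbb S\oplus\mathcal R$, and they approximate $(M,0)$. □

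**Lemma 4** *The range of $T^\circ$ is contained in $\mathcal F$. It equals $\mathcal F$ if $\mu_1,\dots,\mu_k$ are affinely independent.*

**Proof** The inclusion follows from (4). For the equality we show that $T^\circ\xi=0$ implies $\bar\xi=0$. The $W_j$ span a dense subspace of $\mathbb S$, and $W\mapsto M^\circ_W$ is invertible. Hence $(C^\circ M)\xi=0$ and $\langle\xi,\Phi^\circ M\rangle=0$ for all $M$.

By affine independence, every centered function of $\ell$ has the form $\bar\eta$. Thus $E[\bar\xi vv']=0$ for all centered $v,v'$, so $\bar\xi v$ is constant for each centered $v$.

If $k\ge3$, choose $v$ nonzero on a given group and zero on another. The constant is then zero, and $\bar\xi$ vanishes on the given group. If $k=2$, then $\bar\xi^2$ is a constant $c$. The fourth cumulant of $\bar\xi$ is $-2c^2$, and it vanishes, as $M=\xi\otimes\xi$ shows. □

We can now state the main result.

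**Theorem 2** *Consider the mixture (6).*

*(a) $K=K^\circ$ if and only if C2 holds. In that case also $b=b^\circ$ and $T=T^\circ$.*

*(b) Under C2 the range of $T$ is contained in $\mathcal F$, with equality if the means are affinely independent.*

*(c) If C2 fails for some $A$ of infinite rank, the range of $T$ is not contained in $\mathcal F$.*

**Proof**

- Assume C2. By (7), $\min_{\mathcal E}J\ge\min J^\circ$. Apply Lemma 3 to $M=M_W^\circ$. Then $J(\widetilde R_i,\theta_{R_i})\to\min J^\circ$, so these pairs form a minimizing sequence and converge to $(M_W,\vartheta_W)$. Hence $M_W=M_W^\circ$ and $K=K^\circ$. The last integral in (7) tends to zero, because $\int\langle u,y\rangle^2d\Lambda<\infty$. This gives $b=b^\circ$ and $T=T^\circ$. Part (b) follows from Lemma 4.

- For the converse statements, let $\Psi_\varphi=S^{1/2}AS^{1/2}$ with $A\in\mathbb S$. We claim that
$$K(W)=K^\circ(W)\quad\Longrightarrow\quad\langle A,M_W^\circ\rangle=0.\tag{8}$$
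The minima of $J$ on $\mathcal E$ and of $J^\circ$ are $9\|W\|^2-3\langle W,M_W\rangle$ and $9\|W\|^2-3\langle W,M_W^\circ\rangle$. If $K(W)=K^\circ(W)$, then $M_W=M_W^\circ$ and the minima agree. Along a minimizing sequence for $J$ we then have $\widetilde R_i\to M_W^\circ$ and, by (7), $d_{R_i}\to0$. Therefore $\langle A,M_W^\circ\rangle=\lim\int\varphi\,d_{R_i}\,d\Lambda=0$.

- If $K=K^\circ$, then (8) applies to every $W$ and gives $A=0$. This completes (a).

- If the range of $T$ lies in $\mathcal F$, then $K$ maps $\mathbb S$ into $\mathbb S_{\mathcal F}$. Being self-adjoint, it vanishes on $\mathbb S_{\mathcal F}^\perp$. On that space $K^\circ(W)=0$ and $M_W^\circ=W$. By (8), $A\in\mathbb S_{\mathcal F}$, so $A$ has finite rank. This proves (c). □

**Corollary 1** *Assume (6), C1, C2 and affinely independent means. Then $\hat T$ has $k-1$ eigenvalues with positive limits, and the sum of the others tends to zero. For a new curve, the scores $\langle\hat\psi_l,X^{(n)}-EX^{(n)}\rangle$, $l<k$, are asymptotically orthonormal, and their mean square distances to $\mathcal F$ tend to zero. All limits are in probability.*

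**Proof** The statement on eigenvalues follows from Theorems 1 and 2, which also give $\operatorname{dist}(\hat w_l,\mathcal F)\to0$. The score is $B_nS_n^{1/2}(\hat S+\beta_nI)^{-1/2}\hat w_l$. By Lemma 2 it equals $B_n\hat w_l+o_P(1)$. By Lemma 1, $B_n\to I$ uniformly on the unit ball of the finite-dimensional space $\mathcal F$. □

For two groups with weights $\alpha$ and $1-\alpha$, let $F$ be the standardized Fisher score and $\varrho$ its correlation with the label. Under C2, Theorem 2 gives
$$K(W)=\frac{3\kappa}{3+\kappa}\,\langle F,WF\rangle\,F\otimes F,\qquad \kappa=\varrho^4\,\frac{1-6\alpha(1-\alpha)}{\alpha(1-\alpha)}.$$
This is the eigenfunction property of [14], now without Gaussianity. The skewness term in $T$ covers the two values of $\alpha$ at which $\kappa=0$.

### Limiting directions of the undamped operator

Let $L$ be a centered process on $[0,1]$ with independent increments, $\operatorname{Var}L(t)=t$, and jump intensity $\pi_s(da)\,ds$. Assume that $\sup_s\int|a|^p\pi_s(da)<\infty$ for some $p>4$. Its *local kurtosis* $\gamma(s)=\int a^4\pi_s(da)$ is then bounded. Let $(\phi_s)$ be a bounded measurable family in $H$, and let
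$$Y_0=\int_0^1\phi_s\,dL(s),\qquad (Uu)(s)=\langle u,\phi_s\rangle.\tag{9}$$
We assume that the range of $U$ is dense in $L^4[0,1]$. For example, $\phi_s=1_{[s,1]}$ gives $Y_0=L$, and $\phi_s(t)=e^{-c(t-s)}1_{[s,1]}(t)$ gives an Ornstein–Uhlenbeck process driven by $L$.

Consider the two-group mixture $X=\varepsilon\nu+Y_0$, where $\varepsilon$ is the standardized label and $\nu=\int g(s)\phi_s\,ds$ with $0\ne g\in L^2[0,1]$. Its scores are
$$\xi(f)=\varepsilon\langle f,g\rangle+\int f\,dL,\qquad f\in L^2[0,1].$$
Fisher's score is proportional to $\xi(g)$. Its ratio of variance between groups to variance within groups is $\Delta=\|g\|^2$.

A representation with $m$ coefficients retains the scores with $f$ in an $m$-dimensional space $V_m$. The procedure of [14] diagonalizes their kurtosis matrix, and we study its population version. For an orthonormal basis $(e_i)$ of $V_m$, define the *density of the basis* as $\rho_m=m^{-1}\sum_ie_i^2$.

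**C3.** The spaces $V_m$ are nested, and their union is dense in $L^2[0,1]$. The functions $\rho_m$ are uniformly bounded and converge in measure to $\rho$. The function $h=\gamma\rho$ is positive almost everywhere on $\{g\ne0\}$.

Write $h_m=\gamma\rho_m$, $h_0=\operatorname{ess\,inf}h$, and
$$D(\lambda)=\int_{\{g\ne0\}}\frac{\lambda\,g^2}{h-\lambda}.$$
On $[0,h_0]$ this function increases from $0$, and $D(h_0)$ may be infinite. The next lemma reduces the problem to a rank-one perturbation of a multiplication operator, of the type studied by Friedrichs [5].

**Lemma 5** *Assume C3. Let $\xi(f_m)$ be the standardized score of an eigenvector of $E[ZZ^TZZ^T]$, where $Z$ is the standardized vector of retained scores. Write its eigenvalue as $m+2+m\lambda_m$, and let $a_m=\langle f_m,g\rangle$ be its correlation with $\varepsilon$. Then, uniformly in $v\in V_m$,*
$$\int(h_m-\lambda_m)f_mv=\lambda_ma_m\langle g,v\rangle+o(1)\|v\|.\tag{10}$$
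*Every subsequence has a further subsequence along which $f_m\to f$ weakly, $\lambda_m\to\lambda\ge0$ and $a_m\to a$, where*
$$(h-\lambda)f=\lambda ag.\tag{11}$$
*If $a\ne0$, then $D(\lambda)=1$.*

**Proof** Let $g_m$ be the projection of $g$ on $V_m$, and $\Delta_m=\|g_m\|^2$. The retained scores have covariance $I+g_m\otimes g_m$, whose inverse is $I-g_m\otimes g_m/(1+\Delta_m)$. Their fourth cumulants are
$$\operatorname{cum}(\xi(v_1),\dots,\xi(v_4))=\kappa_\varepsilon\prod_i\langle v_i,g\rangle+\int\gamma\prod_iv_i,$$
where $\kappa_\varepsilon=E\varepsilon^4-3$. Contracting with the inverse covariance, the matrix $E[ZZ^TZZ^T]-(m+2)I$ corresponds to the form
$$(f,v)\mapsto\int\gamma\Big(m\rho_m-\frac{g_m^2}{1+\Delta_m}\Big)fv+\frac{\kappa_\varepsilon\Delta_m}{1+\Delta_m}\langle f,g\rangle\langle v,g\rangle .$$

For $v\in V_m$ we have $v^2\le m\rho_m\|v\|^2$. Applying this to $g_m-g_l$, for a large fixed $l$, shows that $\|g_m\|_\infty^2=o(m)$. Dividing the eigenvalue equation by $m$ gives (10).

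Since $\|f_m\|^2+a_m^2=1$, the choice $v=f_m$ gives $\lambda_m=\int h_mf_m^2+o(1)$. This provides the subsequences. If $v_m$ is the projection of a fixed $v$ on $V_m$, then $h_mv_m\to hv$ in $L^2$, and (11) follows.

Suppose that $a\ne0$. Then $\lambda\ne0$, since otherwise $f$ would vanish on $\{g\ne0\}$. On that set we thus have $h\ne\lambda$ and $f=\lambda ag/(h-\lambda)$. Integrating against $g$ gives $D(\lambda)=1$. □

**Theorem 3** *For the mixture $X=\varepsilon\nu+Y_0$, assume C3 and let $m\to\infty$.*

*(a) If $h$ is not almost everywhere constant on $\{g\ne0\}$, no sequence of eigenvector scores converges to Fisher's score.*

*(b) The correlation between the label and the score of maximum kurtosis tends to zero.*

*(c) If $D(h_0)<1$, so does the correlation for the score of minimum kurtosis.*

*(d) If $D(h_0)>1$ and $h_m\to h$ uniformly, the score of minimum kurtosis converges, up to sign and scale, to $\xi(g/(h-\lambda^*))$. Here $\lambda^*$ is the root of $D=1$ in $(0,h_0)$.*

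**Proof** If $f$ is a nonzero multiple of $g$, then (11) gives $h=\lambda(1+\Delta)$ on $\{g\ne0\}$. This proves (a).

On the scale of $\lambda_m$, the Rayleigh quotient of the projection of a fixed $v\neq0$ tends to $\int hv^2/(\|v\|^2+\langle v,g\rangle^2)$. Choose $v\perp g$, supported where $h$ is close to its essential supremum or infimum. This shows that $\lambda\ge\operatorname{ess\,sup}h$ for the largest eigenvalue, and $\lambda\le h_0$ for the smallest. If $a\ne0$, we would have $D(\lambda)<0$ in case (b) and $D(\lambda)\le D(h_0)<1$ in case (c). Both contradict Lemma 5.

In case (d), the function $g/(h-\lambda^*)$ has quotient $\lambda^*$, so $\lambda\le\lambda^*<h_0$. By (10), (11) and uniform convergence,
$$\int(h-\lambda)f_m^2\to\lambda a^2=\int(h-\lambda)f^2 .$$
The weight $h-\lambda$ defines an equivalent norm, so $f_m\to f$ strongly and $f\ne0$. Then $a\ne0$ by (11), and Lemma 5 gives $\lambda=\lambda^*$. □

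The value $D(h_0)$ does not change when $\gamma$ is multiplied by a positive constant. Arbitrarily weak jumps can therefore cause the failure, once the basis is large enough.

## 4 Results for specific models

### 4.1 Filtered jumps on a Gaussian background

Let $Y=G+Y_0$, where $Y_0$ is given by (9) and $G$ is an independent centered Gaussian process. The Lévy measure is the image of $\pi_s(da)\,ds$ under $(s,a)\mapsto a\phi_s$. Therefore
$$\langle u,\Psi_\varphi v\rangle=\int w\,(Uu)(Uv),\qquad w(s)=\int\varphi(a\phi_s)\,a^2\,\pi_s(da).\tag{12}$$
By the Cauchy–Schwarz inequality, $w\in L^2[0,1]$. Below, $U^*$ is the adjoint of $U$ as an operator into $L^2[0,1]$.

**Lemma 6** *Let $S\le Q^*Q+B$, where $Q$ is bounded and $B\ge0$ has finite rank. If $A\in\mathbb S$, then $S^{1/2}AS^{1/2}-Q^*A_1Q$ has finite rank for some Hilbert–Schmidt operator $A_1$.*

**Proof** The map $(Qu,B^{1/2}u)\mapsto S^{1/2}u$ extends to a contraction. Thus $S^{1/2}=P_1Q+P_2B^{1/2}$ with $P_1,P_2$ bounded, and we take $A_1=P_1^*AP_1$. □

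**Corollary 2** *Suppose that $\operatorname{Cov}(G)\le c\,U^*U+B$ for some $c\geq0$ and some $B\ge0$ of finite rank. Then C2 holds for every mixture (6) with noise $G+Y_0$.*

**Proof** The operator $S-\Sigma$ has finite rank, so Lemma 6 applies with $Q$ a multiple of $U$. Suppose that $\Psi_\varphi=S^{1/2}AS^{1/2}$. By (12), for some Hilbert–Schmidt $A_1$ the form $\int wff'-\langle f,A_1f'\rangle$ has finite rank on the range of $U$. It is continuous on $L^4$, so it has finite rank on $L^4$.

Let $I_t=\{1/t\le|w|\le t\}$. It follows that multiplication by $w$ is compact on $L^2(I_t)$. It is also invertible, so $I_t$ is a null set for every $t$. Hence $w=0$ and $A=0$. □

For $Y_0=L$, the hypothesis holds for every Gaussian process with absolutely continuous paths and $E\|G'\|^2<\infty$, since $\langle u,G\rangle=G(0)\langle u,1\rangle+\langle Uu,G'\rangle$. This includes the smooth Gaussian process underlying the simulations in [14].

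### 4.2 Stationary pulses

Let the curves have period one, and take $\phi_s=\phi(\cdot-s)$. Let $L$ be a Lévy process with no Brownian part, and let $G$ be stationary, with variance $v_j$ at frequency $j\in\mathbb Z$. The share of the noise variance due to the pulses is
$$r_j=\frac{|\hat\phi(j)|^2}{v_j+|\hat\phi(j)|^2},$$
where $\hat\phi(j)$ denotes a Fourier coefficient.

**Corollary 3** *Assume that all $r_j>0$ and that $r_{j+1}/r_j$ is bounded away from zero and infinity. For any mixture (6) with this noise, the following are equivalent: C2 holds; the range of $T$ is contained in $\mathcal F$; $\sum_jr_j^2=\infty$.*

**Proof** Suppose that $\sum r_j^2<\infty$, and take $\varphi(y)=\|y\|^2$. Then $\Psi_\varphi$ is a positive multiple of $U^*U=\Sigma^{1/2}\operatorname{diag}(r_j)\Sigma^{1/2}$. As $\Sigma\le S$, we have $\Sigma^{1/2}=PS^{1/2}$ for a contraction $P$. So C2 fails for an operator of infinite rank, and Theorem 2(c) applies.

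By Theorem 2(b), it remains to show that if C2 fails then $\sum r_j^2<\infty$. Let $\Psi_\varphi=S^{1/2}AS^{1/2}\ne0$, so that $w\ne0$ in (12). Use the complex exponentials, scaled to be orthonormal for $\Sigma$. Up to factors of modulus one in its rows and columns, the matrix of $\Psi_\varphi$ is
$$\big(\sqrt{r_ir_j}\;\hat w(i-j)\big)_{i,j\in\mathbb Z}.$$
By Lemma 6 with $Q=\Sigma^{1/2}$, it is the sum of a square-summable matrix $A_1$ and a matrix of some finite rank $q$.

The columns of $(\hat w(i-j))$ are linearly independent, because $w$ times a nonzero trigonometric polynomial is nonzero. So this matrix has a nonsingular submatrix of order $q+1$, with rows $I$ and columns $I'$.

For $t\in\mathbb Z$, consider the rows $t+I$ and the columns $t+I'$. The corresponding submatrix of $\Psi_\varphi$ has smallest singular value at least $c\,r_t$, with $c>0$ independent of $t$. The corresponding submatrix of the finite-rank part is singular. Hence that of $A_1$ has norm at least $c\,r_t$. Each entry belongs to at most $q+1$ of these submatrices, so $c^2\sum_tr_t^2\le(q+1)\|A_1\|^2<\infty$. □

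For example, if $|\hat\phi(j)|^2\asymp(1+|j|)^{-2a}$ and $v_j\asymp(1+|j|)^{-2a'}$, the condition is $a\le a'+\frac14$. The pulses may be up to a quarter of a derivative smoother than the background, and no more.

### 4.3 Fourier and B-spline bases

We compare the two operators for $X=\varepsilon\nu+L$, with $\nu(t)=\int_0^tg$ and $g$ supported in $[0,\frac12]$. Corollaries 1 and 2 apply to both of the following representations.

**Fourier basis.** With $m=2l+1$ functions, $V_m$ is spanned by $1-s$, $\sin2\pi js$ and $\cos2\pi js-1$, for $1\le j\le l$. It is a hyperplane in the orthogonal sum of the trigonometric polynomials of degree at most $l$ and the span of
$$\chi(s)=\sum_{j>l}\frac{\sin2\pi js}{\pi j}.$$
Thus $m\rho_m=m+\chi^2/\|\chi\|^2-e^2$ for a unit vector $e$. The functions $\chi$ are uniformly bounded, and $\|\chi\|^2\asymp1/m$. So $\rho_m$ is bounded and $\int|\rho_m-1|\le2/m$. Condition C3 holds with $\rho=1$, provided that $\gamma>0$ on $[0,\frac12]$.

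**Linear B-splines.** Divide $[0,\frac12]$ into $q\ge2$ equal cells, keep $[\frac12,1]$ as one cell, and bisect all cells repeatedly. Interpolate the curves at the knots. Then $V_m$ consists of step functions, and $\rho_m=\rho$ is $q$ times larger on the first half than on the second.

If $h$ is constant on each half and $q$ times larger on the first, then $D(h_0)=\Delta/(q-1)$. If $h$ vanishes on the second half, then $D(h_0)=0$. Theorem 3 and Corollary 1 give the exact limits in Table 1.

| Basis | Local kurtosis on the two halves | Separation | Minimum kurtosis | Maximum kurtosis | Damped |
|---|---|---|---|---|---|
| Fourier | $q\gamma_0,\ \gamma_0$ | $\Delta<q-1$ | $0$ | $0$ | $\Delta/(1+\Delta)$ |
| Fourier | $\gamma_0,\ 0$ | any $\Delta$ | $0$ | $0$ | $\Delta/(1+\Delta)$ |
| B-spline | $\gamma_0,\ \gamma_0$ | $\Delta<q-1$ | $0$ | $0$ | $\Delta/(1+\Delta)$ |
| B-spline | $\gamma_0,\ \gamma_0$ | $\Delta>q-1$ | $\Delta/(1+\Delta)$ | $0$ | $\Delta/(1+\Delta)$ |

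*Table 1: Limiting squared correlation between the selected score and the label, for any $\gamma_0>0$. The best possible value for a linear score is $\Delta/(1+\Delta)$.*

In the third row, the undamped operator fails because more knots were placed where the mean increments differ.

## 5 Conclusions

The discriminating property of the functional kurtosis operator does not require Gaussian noise, once the operator is damped. For location mixtures with infinitely divisible noise, the damped operator ignores the jumps exactly when C2 holds. With a moment of order greater than four and affinely independent means, it then estimates Fisher's subspace consistently in any basis. This is a benefit of the functional setting, since C2 excludes all jumps in finite dimension.

The results are asymptotic. We have not derived convergence rates or studied finite samples, and we have not modelled measurement error. Theorem 2 does not cover noise that is not infinitely divisible. Fisher's scores are optimal among linear ones, and with jumps a nonlinear classifier may do better.
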